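\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}
\title{Adaptive gradient guarantees transfer from\\ Euclidean space to Riemannian matrix manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, adapting to the row or column covariance of stochastic gradients can remove the dimension from the convergence rate. On matrix manifolds, the existing analyses of such methods only certify stationarity, while adaptive bounds on the optimality gap are confined to one scalar step size per manifold factor. We close this gap with a black-box reduction. It turns any Euclidean online learner with an AdaGrad-type regret bound, in any norm preserved by transport, into a method for stochastic geodesically convex optimization. The Euclidean guarantee survives up to a factor $\sqrt{\zeta}$, where $\zeta$ measures curvature, and this factor cannot be improved in general. We show that $\zeta$ is independent of the dimension on positive definite matrices, for every unitarily invariant norm and every radius, and on the Stiefel and Grassmann manifolds, for spectral balls of constant radius. For gradients with row covariance at most $\Sigma$ on such a ball of radius $R$, we obtain error $O(R\tr\Sigma^{1/2}/\sqrt{T})$ after $T$ queries, without smoothness and without knowing $\Sigma$. Finally, we give a problem on $n\times n$ positive definite matrices that our method solves to accuracy $\epsilon$ in $O(\epsilon^{-2})$ queries, while every method with scalar adaptive weights makes no progress for $\Omega(\sqrt n)$ queries.
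\end{abstract}

\section{Introduction}

The case for adaptive gradient methods rests on bounds that improve when the gradients have structure \citep{Duchi}. For a matrix variable with gradients $G_t$, one-sided Shampoo minimizes a convex function over a spectral ball of radius $R$ with error of order
\begin{equation}\label{eq:shampoo}
\frac RT\;\EE\tr\Big(\sum_{t\le T}G_tG_t^\top\Big)^{1/2}
\end{equation}
\citep{Gupta,Xie,An}. This bound has no explicit dependence on the size of the matrices. It can be polynomially smaller than the bound for stochastic gradient descent.

It is natural to ask for the same benefit on a Riemannian manifold. \citet{BG} identified the obstacle: parallel transport depends on the path, so it rotates the directions in which the gradients are concentrated. They therefore used one scalar weight for each factor of a product manifold. \citet{Kasai} argued that matrix manifolds have more structure than this, and introduced RASA, which preconditions the rows and columns of the Riemannian gradient. RASA does well in their experiments. Its guarantee, however, is a stationarity bound that grows with the dimension and does not improve on Riemannian stochastic gradient descent (RSGD) \citep{Bonnabel}. To our knowledge, no bound of the form (\ref{eq:shampoo}) has been proved for geodesically convex problems on these manifolds.

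We show that such bounds hold, and that this has little to do with the particular preconditioner. Seen from a frame that travels with the iterate, the minimizer is a moving target, and curvature makes it drift in proportion to the distance travelled. The iterates of AdaGrad may travel a distance of order $R\sqrt T$. We instead let Euclidean learners propose velocities, and move so slowly that a whole epoch covers a distance $O(R)$. The target then drifts by $O(\zeta R)$ in total, and logarithmically many copies of the learner can follow it. The same slow motion keeps transport from spreading out the gradient covariance.

Our results are as follows.
\begin{itemize}
\item We prove a transfer theorem from Euclidean regret bounds to stochastic geodesically convex optimization (Theorem~\ref{thm:transfer}). The method uses one gradient per step and no projection onto a feasible set, and its iterates are provably bounded.
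\item We deduce dimension-free rates for row or column adaptation on positive definite matrices and on the Stiefel and Grassmann manifolds. We also obtain the $\sqrt{\log n}$ rate of mirror descent on positive definite matrices. With parallel frames, the same method is accelerated on the smooth part of the objective (Theorem~\ref{thm:rates} and Corollary~\ref{cor:matrix}).
\item We prove a polynomial separation from all methods that adapt only scalar weights, however those weights are chosen (Theorem~\ref{thm:separation}).
\end{itemize}

Section~\ref{sec:prelim} introduces frames and learners, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states its guarantees. Section~\ref{sec:related} covers earlier work, Section~\ref{sec:sep} gives the separation, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

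Let $\E$ be a finite-dimensional inner product space with an additional norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. The spectral, Frobenius and trace norms are $\|\cdot\|_{\op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$. Throughout, $O(\cdot)$ hides absolute constants only.

\subsection*{Frames on Riemannian manifolds}

A \emph{frame} at $x\in\M$ is a linear isomorphism $q:\E\to T_x\M$. We fix a family of frames such that all frames at $x$ carry $\|\cdot\|$ to the same norm on $T_x\M$, and this norm varies continuously with $x$. We also fix a smooth rule that moves $q$ along the geodesic $c(s)=\Exp_x(s\,qv)$ to a frame $q\cdot sv$ at $c(s)$, with
\begin{equation}\label{eq:frames}
\dot c(s)=(q\cdot sv)\,v,\qquad (q\cdot sv)\cdot s'v=q\cdot(s+s')v,\qquad q\cdot0=q.
\end{equation}
Thus the velocity of a geodesic has constant coordinates. The frames are called \emph{parallel} if the rule is parallel transport. For $u\in\M$, we write
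\[
\ell_u(q)=q^{-1}\Log_xu\in\E
\]
for the coordinates of the vector pointing from $x$ to $u$. Gradients are also written in the frame: $\nabla f(q)\in\E$ is defined by $\ip{\nabla f(q)}{v}=df_x[qv]$. We use three families of examples, and identify a frame with the matrix that describes it.

\paragraph{(M1) Hadamard manifolds.} The sectional curvatures lie in $[-\kappa,0]$, the norm on $\E$ is Euclidean, and the frames are orthonormal and parallel.

\paragraph{(M2) Positive definite matrices.} The manifold $\mathrm{PD}(n)$ carries the affine-invariant metric. The space $\E$ consists of the symmetric matrices, with any unitarily invariant norm scaled so that $\|\cdot\|\ge\|\cdot\|_{\op}$. A matrix $A$ with $AA^\top=X$ describes the frame $v\mapsto AvA^\top$ at $X$, and
\[
A\cdot v=Ae^{v/2},\qquad \ell_U(A)=\log(A^{-1}UA^{-\top}).
\]
These frames are parallel.

\paragraph{(M3) Stiefel and Grassmann manifolds.} We use the canonical metrics \citep{EAS}. An orthogonal $n\times n$ matrix $Q$ describes the frame $v\mapsto Qv$ at the point of $\mathrm{St}(r,n)$ formed by its first $r$ columns. Here
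\[
\E=\Big\{v=\begin{pmatrix}\Omega\\B\end{pmatrix}\in\R^{n\times r}:\Omega=-\Omega^\top\Big\},\qquad
\hat v=\begin{pmatrix}\Omega&-B^\top\\B&0\end{pmatrix},\qquad Q\cdot v=Qe^{\hat v}.
\]
With $\Pi$ the orthogonal projection onto $\E$, we set $\|v\|=\min\{\|W\|_{\op}:\Pi W=v\}$. Then $\|v\|\le\|\hat v\|_{\op}\le2\|v\|$, and the dual norm is the trace norm. For $\mathrm{Gr}(r,n)$ we set $\Omega=0$ and identify $v$ with $B$, so that $\|v\|=\|B\|_{\op}$. The Grassmann frames are parallel.

\medskip
By the \emph{spectral case} we mean (M3), or (M2) with the norm $\|\cdot\|_{\op}$.

\subsection*{Euclidean adaptive learners}

In round $t$, a learner sees a hint $h_t\in\E$, outputs $a_t$ with $\|a_t\|\le1$, and then sees $g_t\in\E$. Put $e_t=g_t-h_t$. For a learner that does not use hints, take $h_t=0$.

\begin{Def}
A nonnegative function $\Reg$ of finite sequences is an \emph{adaptive regret bound} for a learner if
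\[
\sum_{t\le k}\ip{g_t}{a_t-a}\le\Reg(e_1,\dots,e_k)
\]
for all inputs, all $k$ and all $\|a\|\le1$, and if
\begin{equation}\label{eq:super}
\Reg(e_1,\dots,e_j)^2+\Reg(e_{j+1},\dots,e_k)^2\le\Reg(e_1,\dots,e_k)^2 .
\end{equation}
For an interval $I$, we abbreviate $\Reg((e_t)_{t\in I})$ to $\Reg(I)$.
\end{Def}

Condition (\ref{eq:super}) holds whenever $\Reg^2$ is an infimum of sums over $t$. This includes the usual bounds for scalar, diagonal, block and full-matrix AdaGrad. It also includes one-sided Shampoo, because
\begin{equation}\label{eq:variational}
(\tr V^{1/2})^2=\inf\{\tr(\Lambda^{-1}V):\Lambda\succ0,\ \tr\Lambda=1\}.
\end{equation}

We shall use two learners with closed-form updates. Let $N_t=h_t+\sum_{s<t}g_s$. In the spectral case, the \emph{row learner} outputs
\begin{equation}\label{eq:row}
a_t=-\Pi\Big[\Big(N_tN_t^\top+\sum_{s<t}e_se_s^\top\Big)^{-1/2}N_t\Big],
\end{equation}
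where the inverse is taken on the range. Transposition gives a column learner. Apart from the hints and $\Pi$, this is the update of \citet{JMMM}; see also \citet{Kovalev}.

For the second learner, let $\chi$ be the gradient of $\frac12\|\cdot\|_*^2$, and suppose that for some $\beta\ge1$,
\begin{equation}\label{eq:smoothnorm}
\|N+e\|_*^2\le\|N\|_*^2+2\ip{\chi(N)}{e}+\beta\|e\|_*^2\qquad\text{for all }N,e\in\E.
\end{equation}
A Euclidean norm has $\beta=1$. If $\|\cdot\|_*$ is the Schatten norm with exponent $b\ge2$, then $\beta=b-1$ \citep{BCL}. The \emph{mirror learner} outputs
\begin{equation}\label{eq:mirror}
a_t=-\Big(\|N_t\|_*^2+\beta\sum_{s<t}\|e_s\|_*^2\Big)^{-1/2}\chi(N_t),
\end{equation}
with $a_t=0$ when $N_t=0$.

\begin{Lem}\label{lem:learners}
The row learner has the adaptive regret bound $3\tr(\sum_te_te_t^\top)^{1/2}$. The mirror learner has the adaptive regret bound $3(\beta\sum_t\|e_t\|_*^2)^{1/2}$.
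\end{Lem}

\section{Riemannian adaptive stochastic gradient by slow transport}\label{sec:alg}

We wish to minimize $f$ on $\M$, given a starting point $o$ and a bound $R$ on its distance to a solution. The distance is measured in the norm $\|\cdot\|$. The only other parameter is a curvature constant $\zeta\ge1$, whose value is supplied by Lemma~\ref{lem:geometry}.

Algorithm~\ref{alg:main} works in epochs. An epoch of $K$ steps is divided into $p=\lceil40\zeta\rceil$ \emph{blocks} of $m=2^J$ steps. We run $J+1$ copies of the learner on the same gradients, and restart copy $j$ every $m2^{-j}$ steps. Their outputs are added with the weights
\[
\alpha_0=\tfrac52R,\qquad \alpha_j=2^{-j-1}R\quad(j\ge1).
\]
Copy $0$ competes with the position of the solution as seen at the start of a block. The other copies compete with its drift over shorter and shorter time scales. The term $\ell_o$ in step~6 pulls towards $o$ and keeps the iterates bounded.

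\begin{algorithm}[t]
\caption{Riemannian adaptive stochastic gradient by slow transport}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A point $o$, constants $R$ and $\zeta$, and a Euclidean learner.
\STATE Set $p=\lceil40\zeta\rceil$. Choose a frame $q_0$ at $o$ and query a stochastic gradient $g_0$ in it.
\FOR{epoch $k=0,1,2,\dots$}
\STATE Set $J=\lfloor k/3\rfloor$, $m=2^J$ and $K=pm$.
\FOR{$t=1,\dots,K$}
\STATE For $j=0,\dots,J$: restart copy $j$ if $m2^{-j}$ divides $t-1$, give it the hint $h_t=g_{t-1}$ (or $h_t=0$ if it does not use hints), and obtain its output $a_t^j$.
\STATE Set $w_t=\sum_{j=0}^J\alpha_ja_t^j$ and $v_t=\ell_o(q_{t-1})+w_t$.
\STATE Move to $q_t=q_{t-1}\cdot\gamma_tv_t$, where $\gamma_t=1/(K+t-1)$. Let $x_t$ be the base point of $q_t$.
\STATE Query a stochastic gradient $g_t$ in the frame $q_t$ and give it to every copy.
\ENDFOR
\STATE Start the next epoch from $(q_0,g_0)\leftarrow(q_K,g_K)$.
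\ENDFOR
\ENSURE After $T>p$ queries, the final point $\hat x_T$ of the last completed epoch.
\end{algorithmic}
\end{algorithm}

{\bf Remark 1:} A step needs one gradient, one exponential with transport, one logarithm and $O(\log T)$ learner updates. On the matrix manifolds, with (\ref{eq:row}) or (\ref{eq:mirror}), this amounts to $O(\log T)$ decompositions of matrices of size at most $n\times n$. No bound on the gradients, the noise or the smoothness is required as input.

\section{Convergence rate analysis}\label{sec:analysis}

\subsection{Definitions and assumptions}

\begin{assumption}[Geometry]\label{as:geometry}
The map $\Exp_o$ is a diffeomorphism from the open $\|\cdot\|$-ball of radius $8R$ onto a set $\U$. Put $\rho(x)=\|\Exp_o^{-1}x\|$. For each $u$ with $\rho(u)\le R$, the field $x\mapsto\Log_xu$ is smooth on $\U$, and $\Log_xo$ retraces the radial geodesic from $o$. For these $u$ and all frames $q$ over $\U$:

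(A1) $\big\|\frac{d}{ds}\big|_{s=0}\ell_u(q\cdot sv)\big\|\le\zeta\|v\|$ for all $v\in\E$.

(A2) $\|\ell_u(q)-\ell_o(q)\|\le2R$.

(A3) Along a smooth curve in $\U$, $\rho$ changes by at most twice the $\|\cdot\|$-length of the curve.
\end{assumption}

By (\ref{eq:frames}), $\|\ell_o(q)\|=\rho(x)$ for every frame $q$ at $x$. The next lemma verifies the assumption with constants that do not involve the dimension.

\begin{Lem}\label{lem:geometry}
Assumption~\ref{as:geometry} holds in (M1) for every $R$ with $\zeta=1+9\sqrt\kappa R$, and in (M2) for every $R$ with $\zeta=1+18R$. There is an absolute constant $R_0\in(0,1]$ such that it holds in (M3) for $R\le R_0$ with $\zeta=2$.
\end{Lem}

We use these values of $\zeta$ in the examples. Now fix $u$ with $\rho(u)\le R$, for instance a minimizer, and put $\Delta=\max\{f(o)-f(u),0\}$.

\begin{assumption}[Objective]\label{as:convex}
The function $f$ is continuous. It is convex along geodesic segments in $\U$ and along the segments $\Exp_x(s\Log_xu)$, $0\le s\le1$, $x\in\U$. Each $g_t$ is integrable, and its conditional mean $\bar g_t$ given the past is a subgradient: for all $v$, $\ip{\bar g_t}{v}$ is at most the directional derivative of $f$ at $x_t$ along $q_tv$.
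\end{assumption}

A row covariance on a manifold must be allowed to change with the point and the frame. We describe it as follows.

\begin{Def}\label{def:profile}
In the spectral case, a \emph{profile} assigns to each frame $q$ over $\U$ a matrix $C(q)$ of fixed size, with as many rows as the elements of $\E$. It is continuously differentiable along moving frames and satisfies
\[
\|C(q)\|_F\le1,\qquad\Big\|\frac{d}{ds}C(q\cdot sv)\Big\|_F\le\frac\zeta R\|v\|.
\]
\end{Def}

For the row learner, we fix a profile and measure gradients by
\[
\nu_q(g)=\min\{\|Z\|_F:C(q)Z=g\}\in[0,\infty],
\]
and we set $\beta=1$. For the mirror learner, we set $\nu_q=\|\cdot\|_*$ and take $\beta$ from (\ref{eq:smoothnorm}). In both cases $\nu_q\ge\|\cdot\|_*$. The profile is not known to the algorithm.

\begin{assumption}[Gradients]\label{as:gradients}
We have $f=f_0+f_1$, where both parts are convex in the sense of Assumption~\ref{as:convex} and $f_0$ is twice continuously differentiable. Moreover:

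(B1) The oracle's answer $g$ in any frame $q$ over $\U$ satisfies $\EE\,\nu_q(g-\nabla f_0(q))^2\le\sigma^2$, conditionally on the past.

(B2) Either $f_0=0$ and $L=0$, or the frames are parallel and the Hessian $\mathsf H_q$ of $f_0$ in the frame $q$ satisfies $\nu_q(\mathsf H_qv)^2\le L\ip{\mathsf H_qv}{v}$ for all $v$ and all $q$ over $\U$.
\end{assumption}

Thus $\sigma$ accounts for the noise and for the nonsmooth part of $f$. By the Cauchy--Schwarz inequality, (B2) for the mirror learner follows from the usual condition $\ip{\mathsf H_qv}{v}\le L\|v\|^2$. For the row learner on the Grassmann manifold, it follows from $\ip{\mathsf H_qv}{v}\le L\|C(q)^\top v\|_F^2$.

\subsection{Convergence analysis of Algorithm~\ref{alg:main}}

Within an epoch, define
\[
\delta_t=f(x_t)-f(u),\qquad c_t=\ell_u(q_t)-\ell_o(q_{t-1}),\qquad D_t=f(x_{t-1})-f(x_t)+\gamma_t\ip{\bar g_t}{v_t}.
\]
The vector $c_t$ is the target that the learners must follow. We first show that it moves slowly.

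\begin{Lem}\label{lem:slow}
Under Assumption~\ref{as:geometry}, the entire path of Algorithm~\ref{alg:main} lies in $\{\rho\le7R\}$, and
\[
\|v_t\|\le10R,\qquad\|c_t\|\le\tfrac52R,\qquad\|c_{t+1}-c_t\|\le\frac{R}{2m}.
\]
\end{Lem}

\begin{Thm}[Transfer theorem]\label{thm:transfer}
Let Assumptions~\ref{as:geometry} and~\ref{as:convex} hold, and run Algorithm~\ref{alg:main} with any learner that has an adaptive regret bound $\Reg$. Then $D_t\ge0$, and every epoch satisfies
\begin{align}
\EE\,\delta_K&\le\frac12\EE\,\delta_0+\EE\Big[\frac{2R}{K}\sum_{\text{blocks }I}\Reg(I)-\frac12\sum_{t=1}^KD_t\Big]\label{eq:epoch}\\
&\le\frac12\EE\,\delta_0+\frac{13\sqrt\zeta\,R}{K}\,\EE\Reg(e_1,\dots,e_K).\label{eq:epoch2}
\end{align}
In particular, if $\EE\Reg(e_1,\dots,e_K)\le S\sqrt K$ in every epoch, then
\[
\EE f(\hat x_T)-f(u)\le O\Big(\frac{\sqrt\zeta\,RS}{\sqrt T}+\frac{\zeta^3\Delta}{T^3}\Big).
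\]
\end{Thm}

\noindent{\bf Proof sketch:} Convexity along the last step and along the geodesic to $u$ bounds $2K\delta_K-K\delta_0$ by the regret of $w_t$ against $c_t$. By Lemma~\ref{lem:slow}, $c_t$ is a sum of piecewise constant sequences, the $j$th of which has norm at most $\alpha_j$ and $2^j$ pieces per block. By (\ref{eq:super}), competing with the $j$th sequence costs $\alpha_j2^{j/2}\Reg(I)$ on a block $I$. These costs are summable. See Appendix~\ref{app:transfer}.

\medskip
With the row learner and zero hints, the last term of (\ref{eq:epoch2}) is $39\sqrt\zeta$ times (\ref{eq:shampoo}), evaluated on the transported gradients of the epoch. One might still fear that transport inflates this quantity. The next lemma rules this out, whatever the holonomy of the path.

\begin{Lem}\label{lem:holonomy}
Under Assumption~\ref{as:geometry}, for every profile, every run and every block $I$ there is a matrix $\Lambda_I\succeq0$ with $\tr\Lambda_I\le17/8$ such that $C(q)C(q)^\top\preceq\Lambda_I$ for all frames $q$ traversed during $I$, including the initial one.
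\end{Lem}

\begin{Thm}[Convergence rate]\label{thm:rates}
Let Assumptions~\ref{as:geometry}--\ref{as:gradients} hold. Then Algorithm~\ref{alg:main}, with the row learner or the mirror learner and the hints $h_t=g_{t-1}$, satisfies for all $T>p$
\[
\EE f(\hat x_T)-f(u)\le O\Big(\frac{\sqrt{\beta\zeta}\,\sigma R}{\sqrt T}+\frac{\beta\zeta LR^2\log T}{T^2}+\frac{\zeta^3\Delta}{T^3}\Big).
\]
If $f_0=0$, the first term alone is an upper bound.
\end{Thm}

The bound holds for all profiles and all decompositions of $f$ at once. The following cases need no smoothness.

\begin{Cor}[Matrix manifolds]\label{cor:matrix}
Let Assumption~\ref{as:convex} hold.
\begin{enumerate}
\item[(i)] On $\mathrm{St}(r,n)$ or $\mathrm{Gr}(r,n)$ with $R\le R_0$, let $G\in\R^{n\times r}$ be the tangent projection of the Euclidean stochastic gradient. If $\EE\,GG^\top\preceq\Sigma$ throughout $\U$, the row learner gives expected error
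\[
O\big(R\tr\Sigma^{1/2}/\sqrt T\big).
\]
The same holds on $\mathrm{PD}(n)$ with the spectral norm, $o=I$ and $R\le1$, where $G$ is the Euclidean stochastic gradient.
\item[(ii)] On $\mathrm{PD}(n)$ with the spectral norm and any $R$, let $\varphi_i(X)=\log(z_i^\top X^{\pm1}z_i)$ for finitely many unknown vectors $z_i\ne0$ and signs. Suppose the oracle returns $\sum_i\theta_i\nabla\varphi_i$ with $\EE\,\theta_i^2\le s_i^2$. Then the row learner gives expected error
\[
O\Big(R\sqrt{(1+R)/T}\,\sum\nolimits_is_i\Big).
\]
\item[(iii)] Let $f$ be geodesically convex on $\mathrm{PD}(n)$, $n\ge2$, and let $o=I$. Suppose that $\|\log u\|_{\tr}\le R$ and that the oracle satisfies $\EE\|g\|_{\op}^2\le\sigma^2$. Then the mirror learner with dual Schatten exponent $\max\{2,\log n\}$ gives expected error
\[
O\big(\sigma R\sqrt{(1+R)\log n/T}\big).
\]
\end{enumerate}
\end{Cor}

In (i), the standard RSGD bound is of order $R\sqrt{r\tr\Sigma/T}$, because the Riemannian radius can be of order $R\sqrt r$. This is larger by a factor of order $\sqrt r$ when the spectrum of $\Sigma$ decays quickly. In (iii), the RSGD bound has $\sqrt n$ in place of $\sqrt{\log n}$.

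\medskip
{\bf Remark 2:} The factor $\sqrt\zeta$ is optimal for the general reduction. On hyperbolic space, with exact subgradients of norm at most $\sigma$, Theorem~\ref{thm:rates} gives a deterministic method that reaches error $\epsilon\sigma R$ in $O((1+R)/\epsilon^2)$ queries. For $\epsilon\le1/64$ and large dimension, every deterministic method needs at least $R/(260\,\epsilon^2\tanh R)$ queries \citep[Theorem~3.1]{Wu}; see also \citet{Criscitiello}.

\medskip
{\bf Remark 3:} The proof also covers some nonconvex problems. Suppose that $f$ is smooth, is convex along the geodesics to $u$, and has second derivative at least $-\mu\|v\|^2$ along other geodesics in $\U$. Then (\ref{eq:telescope}) below still holds, with $D_t\ge-50\mu R^2/K^2$. Hence the bound of Theorem~\ref{thm:rates} for $f_0=0$ holds with the extra term $O(\mu R^2/T)$. An example is principal component analysis on $\mathrm{Gr}(r,n)$. Along a geodesic from the leading eigenspace with principal angles $\vartheta_i$, the excess loss is a nonnegative combination of the functions $\sin^2(s\vartheta_i)$, which are convex on $[0,1]$ when $\vartheta_i\le\pi/4$.

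\section{Related works}\label{sec:related}

\citet{ZS} proved the basic rates for stochastic geodesically convex optimization, in the Riemannian norm and with a factor $\sqrt\zeta$. \citet{BG} obtained adaptive regret bounds with one scalar weight per factor. \citet{Kasai} proposed row and column adaptation, which is the starting point of this paper. Algorithm~\ref{alg:main} differs from RASA, and we make no new claim about RASA itself. Acceleration with exact gradients in the Riemannian norm is studied by \citet{KY} and \citet{MP}, among others.

Several recent works use non-Euclidean geometry on manifolds. \citet{iMuon} equip matrix manifolds with intrinsic unitarily invariant norms and prove stationarity rates for Muon-type methods, with constants that grow with the rank or dimension in the spectral case. \citet{JST} develop Riemannian mirror descent, with rate $O(T^{-1/3})$ for stochastic geodesically convex problems. \citet{DSW} minimize holonomy-invariant convex functions over the set of gradients of a geodesically convex function, which is a different problem from ours. For convex functions composed with a smooth change of variables, \citet{Tyurin} report a nearly $\epsilon^{-2}$ sample complexity in the Euclidean norm.

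Our proof draws on Euclidean ideas. Querying at a slowly moving average is the anytime online-to-batch conversion of \citet{Cutkosky}, and its use with hints and Bregman terms for acceleration follows \citet{Joulani}. Letting a learner choose the displacement also appears in \citet{CMO}. Sums of learners over dyadic scales appear in the chaining algorithm of \citet{GG} and in the wavelet approach to dynamic regret of \citet{ZCP}. Lemma~\ref{lem:learners} is a version with hints of known bounds \citep{JMMM,Kovalev}, and we prove it for completeness. What is new here is the treatment of curvature and holonomy as slow drift, the dimension-free control of that drift, and the resulting guarantees.

\section{Separation from scalar adaptive methods}\label{sec:sep}

A comparison of upper bounds does not show that adaptation is necessary, so we also prove a lower bound. A \emph{scalar method} on $\mathrm{PD}(n)$ starts at $I$. It may query the oracle at points it has constructed, form linear combinations of its tangent vectors, and apply $\Exp$, $\Log$ and parallel transport to its points and vectors. The coefficients may depend on the past in any way. This class contains RSGD with every step size rule and with momentum. It also contains the Riemannian versions of AdaGrad, Adam and AMSGrad of \citet{BG}, applied without constraints to $\mathrm{PD}(n)$ as a single factor.

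\begin{Thm}\label{thm:separation}
Let $d\ge128$ be a power of two and let $n=d+d^2$. There are a geodesically convex $f$ on $\mathrm{PD}(n)$, with $f(I)=1$ and $\min f=0$, and an unbiased stochastic subgradient oracle with the following properties.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main} with the row learner, $o=I$ and $R=1$ satisfies $\EE f(\hat x_T)=O(1/\sqrt T)$.
\item[(ii)] For every scalar method, with probability at least $1-e^{-d/64}$, every point $X$ constructed from the first $d/128$ queries satisfies $f(X)\ge1$.
\end{enumerate}
\end{Thm}

The instance has a small group of noisy directions and a large group of directions with weak gradients. A scalar step that is long enough to move the second group creates errors in the first, and these cannot be repaired with few queries.

\section{Discussion and conclusion}\label{sec:conclusion}

In stochastic geodesically convex optimization, the benefit of Euclidean adaptivity survives curvature and holonomy at the cost of a factor $\sqrt\zeta$. On the standard matrix manifolds this gives dimension-free rates for row and column adaptation, and on positive definite matrices it gives a provable advantage over scalar adaptation.

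The results have limits. The radius $R$ is an input, and queries may lie at distance up to $7R$ from the start. On the Stiefel and Grassmann manifolds the spectral radius must be at most an absolute constant, although the Riemannian radius may grow with the rank. The accelerated term needs parallel frames, so it does not cover the Stiefel manifold. Finally, the proof uses a single fixed objective. We do not know whether the same bounds hold for regret against an adversarial sequence of losses.

\begin{thebibliography}{99}\small
\bibitem[An et al.(2025)]{An} K.~An, Y.~Liu, R.~Pan, Y.~Ren, S.~Ma, D.~Goldfarb and T.~Zhang. ASGO: Adaptive structured gradient optimization. \emph{NeurIPS}, 2025.
\bibitem[Ball et al.(1994)]{BCL} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem[B\'ecigneul and Ganea(2019)]{BG} G.~B\'ecigneul and O.-E.~Ganea. Riemannian adaptive optimization methods. \emph{ICLR}, 2019.
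\bibitem[Bhatia(2003)]{Bhatia} R.~Bhatia. On the exponential metric increasing property. \emph{Linear Algebra Appl.}, 375, 2003.
\bibitem[Bonnabel(2013)]{Bonnabel} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem[Criscitiello(2026)]{Criscitiello} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
\bibitem[Cutkosky(2019)]{Cutkosky} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem[Cutkosky et al.(2023)]{CMO} A.~Cutkosky, H.~Mehta and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Davidson and Szarek(2001)]{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
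\bibitem[Do\u{g}an et al.(2026)]{DSW} M.~L.~Do\u{g}an, K.~Sakabe and M.~Walter. Convex optimization on moment polytopes: Hadamard mirror descent and efficient algorithms for quantum functionals and other tensor parameters. arXiv:2609.06633, 2026.
\bibitem[Duchi et al.(2011)]{Duchi} J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem[Edelman et al.(1998)]{EAS} A.~Edelman, T.~Arias and S.~Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 20, 1998.
\bibitem[Gaillard and Gerchinovitz(2015)]{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem[Gupta et al.(2018)]{Gupta} V.~Gupta, T.~Koren and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem[J.~Jiang et al.(2026)]{JST} J.~Jiang, L.~Shi and J.~Tan. Mirror descent on Riemannian manifolds. arXiv:2603.17527, 2026.
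\bibitem[R.~Jiang et al.(2026)]{JMMM} R.~Jiang, Z.~Mhammedi, M.~Mohri and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
\bibitem[Joulani et al.(2020)]{Joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy and C.~Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. \emph{ICML}, 2020.
\bibitem[Kasai et al.(2019)]{Kasai} H.~Kasai, P.~Jawanpuria and B.~Mishra. Riemannian adaptive stochastic gradient algorithms on matrix manifolds. \emph{ICML}, 2019. arXiv:1902.01144.
\bibitem[Kim and Yang(2022)]{KY} J.~Kim and I.~Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. \emph{ICML}, 2022.
\bibitem[Kovalev(2026)]{Kovalev} D.~Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
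\bibitem[Li et al.(2026)]{iMuon} Y.~Li, B.~L.~Pandey, R.~Sah, A.~Han, C.~Mostajeran, P.~Jawanpuria and B.~Mishra. iMuon: Intrinsic spectral optimization on Riemannian matrix manifolds. arXiv:2605.09238, 2026.
\bibitem[Mart\'inez-Rubio and Pokutta(2023)]{MP} D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. \emph{COLT}, 2023.
\bibitem[Tyurin et al.(2026)]{Tyurin} A.~Tyurin, Q.~Pham, V.~Khrulkov and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Wu et al.(2026)]{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
\bibitem[Xie et al.(2025)]{Xie} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.
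\bibitem[Zhang and Sra(2016)]{ZS} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.
\bibitem[Zhang et al.(2023)]{ZCP} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:learners}}

Condition (\ref{eq:super}) follows from (\ref{eq:variational}) for the row learner and is an equality for the mirror learner. It remains to bound the outputs and the regret.

Consider the row learner. Let $M_t=\sum_{s\le t}g_s$ and $V_t=\varepsilon I+\sum_{s\le t}e_se_s^\top$, where $\varepsilon>0$. The function
\[
\Phi(M,V)=\tr(MM^\top+V)^{1/2}=\big\|[\,M,\ V^{1/2}\,]\big\|_{\tr}
\]
is convex in $M$, with gradient $(MM^\top+V)^{-1/2}M$. Fix $t$ and write
\[
N=N_t,\quad e=e_t,\quad P=NN^\top+V_{t-1},\quad P_+=P+ee^\top,\quad W_t=P^{-1/2}N,\quad\tau=\tr P_+^{1/2}-\tr P^{1/2}.
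\]
Then $\|W_t\|_{\op}\le1$ and $\|P_+^{-1/2}e\|_{\op}\le1$. Since $M_t=N+e$, two applications of the concavity of $\tr(\cdot)^{1/2}$ at $P_+$ give
\[
\Phi(M_t,V_t)\le\tr P_+^{1/2}+\ip{P_+^{-1/2}N}{e}+\tfrac12\tr(P_+^{-1/2}ee^\top),\qquad\tfrac12\tr(P_+^{-1/2}ee^\top)\le\tau.
\]
The square root is operator monotone, so $P_+^{1/2}-P^{1/2}\succeq0$ and
\[
\ip{P_+^{-1/2}N-W_t}{e}=-\tr\big(e^\top P_+^{-1/2}(P_+^{1/2}-P^{1/2})W_t\big)\le\tau.
\]
Hence $\Phi(M_t,V_t)\le\Phi(N,V_{t-1})+\ip{W_t}{e}+3\tau$. Convexity in $M$ gives $\Phi(N,V_{t-1})\le\Phi(M_{t-1},V_{t-1})+\ip{W_t}{h_t}$. Also, since $P\succeq V_{t-1}$,
\[
\tau=\frac12\int_0^1\tr\big((P+see^\top)^{-1/2}ee^\top\big)\,ds\le\tr V_t^{1/2}-\tr V_{t-1}^{1/2}.
\]
Summing over $t\le k$ yields
\[
\|M_k\|_{\tr}\le\Phi(M_k,V_k)\le\sum_{t\le k}\ip{W_t}{g_t}+3\tr V_k^{1/2}.
\]
As $\varepsilon\to0$ we have $-\Pi W_t\to a_t$, because the columns of $N_t$ lie in the range of the matrix inverted in (\ref{eq:row}). In the spectral case $\Pi$ maps the spectral unit ball onto the unit ball of $\E$, so $\|a_t\|\le1$. Finally $\ip{W_t}{g_t}=\ip{\Pi W_t}{g_t}$ and $\|M_k\|_*=\|M_k\|_{\tr}$, which gives the regret bound.

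For the mirror learner, use the scalars $V_t=\varepsilon+\beta\sum_{s\le t}\|e_s\|_*^2$, $P=\|N\|_*^2+V_{t-1}$ and $P_+=P+\beta\|e\|_*^2$. Put $\Phi(M,V)=(\|M\|_*^2+V)^{1/2}$, $W_t=\chi(N)/\sqrt P$ and $\tau=\sqrt{P_+}-\sqrt P$. By (\ref{eq:smoothnorm}) and concavity of the square root,
\[
\Phi(M_t,V_t)\le\sqrt{P_+}+\frac{\ip{\chi(N)}{e}}{\sqrt{P_+}}+\frac{\beta\|e\|_*^2}{2\sqrt{P_+}}\le\sqrt P+\ip{W_t}{e}+3\tau,
\]
where we used $\|\chi(N)\|=\|N\|_*\le\sqrt P$ and $\|e\|_*\le\sqrt{P_+}$. Again $\Phi$ is convex in $M$ with gradient $W_t$ at $(N,V_{t-1})$, and $\tau\le\sqrt{V_t}-\sqrt{V_{t-1}}$. The same summation finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}

We have $\|w_t\|\le\sum_j\alpha_j\le3R$ and $\gamma_t\le1/K\le1/(40\zeta m)$. Suppose inductively that $\rho(x_{t-1})\le7R$. Then $\|v_t\|\le10R$. Let $q(s)=q_{t-1}\cdot sv_t$ for $0\le s\le\gamma_t$, with base point $x(s)$. As long as this curve remains in $\U$, (A1) gives
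\[
\|v_t-\ell_o(q(s))\|\le\|w_t\|+10\zeta R/K\le\tfrac{13}4R.
\]
At the point $\Exp_{x(s)}(h\Log_{x(s)}o)$, the value of $\rho$ is $(1-h)\rho(x(s))$. This point is joined to $x(s+h)$ by a curve of length $h\|v_t-\ell_o(q(s))\|+o(h)$. By (A3), the upper right derivative of $\rho(x(s))$ is therefore at most $-\rho(x(s))+\frac{13}2R$. This is negative when $\rho(x(s))\ge7R$. So the curve cannot leave the compact subset $\{\rho\le7R\}$ of $\U$, which completes the induction.

By (A1), each of $\ell_u$ and $\ell_o$ changes by at most $10\zeta R/K\le R/(4m)$ in one step. This bounds $\|c_{t+1}-c_t\|$. Together with (A2), it gives $\|c_t\|\le2R+R/4$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\emph{Step 1: reduction to regret.} By (\ref{eq:frames}), $x_{t-1}=\Exp_{x_t}(-\gamma_tq_tv_t)$. Convexity along this segment gives $D_t\ge0$. Convexity along the segment to $u$ gives $\delta_t\le-\ip{\bar g_t}{\ell_u(q_t)}$. Since $(K+t-1)\gamma_t=1$ and $v_t-\ell_u(q_t)=w_t-c_t$,
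\begin{align*}
(K+t)\delta_t-(K+t-1)\delta_{t-1}&=\delta_t+\ip{\bar g_t}{v_t}-(K+t-1)D_t\\
&\le\ip{\bar g_t}{w_t-c_t}-(K+t-1)D_t.
\end{align*}
The vectors $w_t$ and $c_t$ are bounded and are determined before $g_t$ is drawn. Summing and taking expectations, we get
\begin{equation}\label{eq:telescope}
2K\,\EE\,\delta_K-K\,\EE\,\delta_0\le\EE\sum_{t=1}^K\ip{g_t}{w_t-c_t}-\EE\sum_{t=1}^K(K+t-1)D_t.
\end{equation}

\emph{Step 2: following the target.} Let $t_j\le t$ be the most recent time at which copy $j$ was restarted. Thus $t_0$ is the start of the current block and $t_J=t$. Write
\[
c_t=\sum_{j=0}^Jb_t^j,\qquad b_t^0=c_{t_0},\qquad b_t^j=c_{t_j}-c_{t_{j-1}}\quad(j\ge1).
\]
The sequence $b_t^j$ is constant between restarts of copy $j$. Since $0\le t_j-t_{j-1}\le m2^{-j}$, Lemma~\ref{lem:slow} gives $\|b_t^j\|\le\alpha_j$ for every $j$. Copy $j$ splits a block $I$ into $2^j$ intervals $I'$. Its regret bound holds for every input sequence and every comparator. With the Cauchy--Schwarz inequality and (\ref{eq:super}), it gives
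\[
\sum_{t\in I}\ip{g_t}{\alpha_ja_t^j-b_t^j}\le\alpha_j\sum_{I'}\Reg(I')\le\alpha_j2^{j/2}\Reg(I).
\]
We have $\sum_j\alpha_j2^{j/2}\le4R$. Summing over $j$ and $I$, and using $K+t-1\ge K$ in (\ref{eq:telescope}), proves (\ref{eq:epoch}). Similarly $\sum_I\Reg(I)\le\sqrt p\,\Reg(e_1,\dots,e_K)$, and $2\sqrt p\le2\sqrt{41\zeta}\le13\sqrt\zeta$. This proves (\ref{eq:epoch2}).

\emph{Step 3: combining the epochs.} Let $K_k=p2^{\lfloor k/3\rfloor}$, and let $k$ be the last completed epoch. Epochs $0,\dots,k+1$ contain at most $8K_k$ steps, so $K_k\ge T/8$. Also $K_{k-i}\ge K_k2^{-i/3-1}$ and $2^{-k}\le(p/K_k)^3$. Consequently, uniformly for $0\le\theta\le2$,
\begin{equation}\label{eq:unroll}
2^{-k}\Delta=O(\zeta^3\Delta/T^3),\qquad\sum_{i=0}^k2^{-i}K_{k-i}^{-\theta}=O(T^{-\theta}).
\end{equation}
Iterating (\ref{eq:epoch2}) and applying (\ref{eq:unroll}) with $\theta=1/2$ proves the last assertion. \qed

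\subsection{Proof of Lemma~\ref{lem:holonomy}}

Parametrize the path of frames during the block by $s\in[0,1]$, giving each step time $1/m$. Its speed is at most $10Rm/K\le R/(4\zeta)$. Along it, the profile $C(s)$ therefore satisfies $\|C'(s)\|_F\le1/4$. Set
\[
\Lambda_I=2C(0)C(0)^\top+2\int_0^1C'(s)C'(s)^\top ds.
\]
Its trace is at most $2+1/8$. For every vector $y$ and every $s$,
\[
|C(s)^\top y|^2\le2|C(0)^\top y|^2+2\Big(\int_0^1|C'(s')^\top y|\,ds'\Big)^2\le y^\top\Lambda_Iy.
\]
This is the required domination. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

For each block $I$ we define a norm $\nu_I$, which may take the value $\infty$, such that $\nu_I\le\nu_q$ for all frames traversed during $I$ and
\begin{equation}\label{eq:blocknorm}
\Reg(I)\le5\Big(\beta\sum_{t\in I}\nu_I(e_t)^2\Big)^{1/2}.
\end{equation}
For the mirror learner, take $\nu_I=\|\cdot\|_*$. For the row learner, take $\nu_I(g)=\min\{\|Z\|_F:\Lambda_I^{1/2}Z=g\}$. Lemma~\ref{lem:holonomy} gives $C(q)=\Lambda_I^{1/2}Y_q$ with $\|Y_q\|_{\op}\le1$, so $\nu_I\le\nu_q$. If $e_t=\Lambda_I^{1/2}Z_t$, then placing the matrices side by side gives
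\[
\tr\Big(\sum_{t\in I}e_te_t^\top\Big)^{1/2}=\big\|\Lambda_I^{1/2}[Z_t]_{t\in I}\big\|_{\tr}\le\Big(\tr\Lambda_I\sum_{t\in I}\|Z_t\|_F^2\Big)^{1/2}.
\]
Since $3\sqrt{17/8}<5$, (\ref{eq:blocknorm}) follows. The norm $\nu_I$ depends on the whole block, but we use it only in inequalities that hold for each run.

Write $e_t=d_t+z_t-z_{t-1}$, where $z_t=g_t-\nabla f_0(q_t)$ and $d_t=\nabla f_0(q_t)-\nabla f_0(q_{t-1})$. Let $I(t)$ be the block containing $t$. By (\ref{eq:blocknorm}) and the Cauchy--Schwarz and triangle inequalities,
\begin{equation}\label{eq:split}
\sum_I\Reg(I)\le5\sqrt{\beta p}\,\bigg[\Big(\sum_{t=1}^K\nu_{I(t)}(d_t)^2\Big)^{1/2}+2\Big(\sum_{t=0}^K\nu_{q_t}(z_t)^2\Big)^{1/2}\bigg].
\end{equation}
By (B1), the last square root has expectation at most $\sigma\sqrt{K+1}$.

If $f_0=0$, then $d_t=0$. Otherwise let $y=\gamma_tv_t$, let $\mathsf H(s)$ be the Hessian in the frame $q_{t-1}\cdot sy$, and put $\phi(s)=\ip{\mathsf H(s)y}{y}\ge0$. Because the frames are parallel, $d_t=\int_0^1\mathsf H(s)y\,ds$. So (B2) gives
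\[
\nu_{I(t)}(d_t)\le\sqrt L\int_0^1\sqrt{\phi(s)}\,ds.
\]
We have two bounds on $\phi$. First, (B2) and $\nu_q\ge\|\cdot\|_*$ imply $\phi\le\sqrt{L\phi}\,\|y\|$, so $\sqrt\phi\le10\sqrt LR/K$. Second, Taylor's formula for $f_0$ and convexity of $f_1$ imply $D_t\ge\int_0^1s\phi(s)\,ds$. Use the first bound on $[0,1/K]$, and the second with the Cauchy--Schwarz inequality on $[1/K,1]$. The result is
\[
\nu_{I(t)}(d_t)\le10LR/K^2+\sqrt{LD_t\log K}.
\]
With $D=\sum_tD_t$, the first square root inside the brackets of (\ref{eq:split}) is thus at most $10LRK^{-3/2}+\sqrt{LD\log K}$. The term containing $D$ is absorbed by the negative term of (\ref{eq:epoch}), since
\[
\frac{10R}{K}\sqrt{\beta pLD\log K}-\frac D2\le\frac{50\beta pLR^2\log K}{K^2}.
\]
As $K\le T$ and $p\le41\zeta$, we conclude that
\[
\EE\,\delta_K\le\frac12\EE\,\delta_0+O\Big(\frac{\sqrt{\beta\zeta}\,\sigma R}{\sqrt K}+\frac{\beta\zeta LR^2\log T}{K^2}\Big).
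\]
Now apply (\ref{eq:unroll}) with $\theta=1/2$ and $\theta=2$.

If $f_0=0$, the mean of the first query has dual norm at most $\sigma$ by (B1). Since $\|\ell_u\|\le2R$ at $o$ by (A2), convexity gives $\Delta\le2\sigma R$. As $T>\zeta$, the third term is then dominated by the first. \qed

\subsection{Proof of Corollary~\ref{cor:matrix}}

We apply Theorem~\ref{thm:rates} with $f_0=0$. By a limiting argument, we may assume $\Sigma\succ0$ and $s_i>0$.

(i) Let $S=\tr\Sigma^{1/2}$. On the Stiefel manifold, $g=Q^\top G=C(Q)Z$ with
\[
C(Q)=S^{-1/2}Q^\top\Sigma^{1/4},\qquad Z=S^{1/2}\Sigma^{-1/4}G.
\]
Here $\|C\|_F=1$, and $C'=-\hat vC$ has Frobenius norm at most $2\|v\|\le\zeta\|v\|/R$. Also $\EE\|Z\|_F^2\le S\tr(\Sigma^{-1/2}\Sigma)=S^2$, so $\sigma=S$. On the Grassmann manifold, keep only the last $n-r$ rows of $g$ and $C$.

On $\mathrm{PD}(n)$ we have $g=A^\top GA$, and $\|A\|_{\op}\le e^4$ over $\U$. Take $C(A)=e^{-4}S^{-1/2}A^\top\Sigma^{1/4}$ and $Z=e^4S^{1/2}\Sigma^{-1/4}GA$. Then $\|C\|_F\le1$ and $C'=vC/2$, and (B1) holds with $\sigma=e^8S$.

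(ii) We have $\nabla\varphi_i(A)=\pm b_ib_i^\top$, where $b_i$ is the unit vector along $A^\top z_i$ or $A^{-1}z_i$, according to the sign. Along a moving frame, $|b_i'|\le\|v\|_{\op}/2$. Let $S=\sum_is_i$. The matrix $C(A)$ with columns $\sqrt{s_i/S}\,b_i$ is therefore a profile. We have $g=CZ$, where $Z$ has rows $\pm\theta_i\sqrt{S/s_i}\,b_i^\top$, and $\EE\|Z\|_F^2\le S^2$.

(iii) For $b=\max\{2,\log n\}$, the Schatten $b$-norm is at most $e\|\cdot\|_{\op}$, and its dual is at most $\|\cdot\|_{\tr}$. Take this dual as $\|\cdot\|$. Then $\rho(u)\le R$ and $\beta=b-1$, and (B1) holds with $e\sigma$ in place of $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}

Let $\varphi_j^{\pm}(X)=\log(X^{\pm1})_{jj}$. Along a geodesic, each of these is the logarithm of a nonnegative combination of exponentials, so it is convex. Let $W$ be a $d\times d$ Hadamard matrix, with entries $\pm1$ and $WW^\top=dI$. Let $\mathcal W$ consist of its rows and their negatives. Define the geodesically convex function
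\[
f(X)=\max_{\omega\in\mathcal W}\frac1d\sum_{j\le d}\varphi_j^{\omega_j}(X)+\max\Big\{0,\ 1+\frac1{d^2}\sum_{j>d}\varphi_j^+(X)\Big\}.
\]
Since $X_{jj}(X^{-1})_{jj}\ge1$, averaging over $\omega$ and $-\omega$ shows that $f\ge0$. We have $f(I)=1$ and $f(U)=0$ for $U=\mathrm{diag}(I_d,e^{-1}I_{d^2})$, and $\|\log U\|_{\op}=1$.

The oracle returns the sum of the gradients of one active piece of each maximum, plus the noise $d^{-1}\sum_{j\le d}\xi_j\nabla\varphi_j^+$. Here $\xi$ is a fresh standard Gaussian vector in $\R^d$. Corollary~\ref{cor:matrix}(ii) applies with $\sum_is_i\le\sqrt2+1+1$, which proves (i).

For (ii), put $T=d/128$. At a diagonal point the oracle's answer is diagonal. On diagonal matrices, in the coordinates $\log X$, the maps $\Exp$ and $\Log$ and parallel transport are those of Euclidean space. By induction, every point $X$ constructed by a scalar method is diagonal, and $\log X$ is a linear combination of the answers. The $t$th answer has diagonal
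\[
\big((\omega^t+\xi^t)/d,\ \ \eta_t\mathbf 1/d^2\big),\qquad\omega^t\in\mathcal W,\quad\eta_t\in\{0,1\}.
\]
So there is $c\in\R^T$ such that $\log X=\mathrm{diag}(x,y\mathbf 1)$, with
\[
x=\frac1d\sum_tc_t(\omega^t+\xi^t),\qquad|y|\le\frac{\sqrt T\|c\|_2}{d^2},\qquad f(X)=\frac{\|Wx\|_\infty}{d}+\max\{0,1+y\}.
\]

The $d\times T$ matrix $\Gamma=d^{-1/2}W[\xi^1,\dots,\xi^T]$ has independent standard Gaussian entries. For such a matrix with $a\ge T$ rows, the least singular value is below $\sqrt a-\sqrt T-s$ with probability at most $e^{-s^2/2}$ \citep[Theorem~II.13]{DS}. Take $a=127T$ and $s=4\sqrt T$, and apply a union bound over the $\binom{128T}{T}\le(128e)^T$ choices of rows. With probability at least $1-e^{-2T}$, every submatrix of $\Gamma$ with $127T$ rows has least singular value at least $6\sqrt T$.

At least $127T$ rows of $W$ are orthogonal to all of $\omega^1,\dots,\omega^T$. For each such row $i$ we have $(Wx)_i=d^{-1/2}(\Gamma c)_i$. On the event above, for every $c$,
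\[
\frac{\|Wx\|_\infty}{d}\ge d^{-3/2}\cdot\frac{6\sqrt T\|c\|_2}{\sqrt d}\ge6|y|.
\]
Hence $f(X)\ge6|y|+1+y\ge1$. \qed

\section{Manifolds: proof of Lemma~\ref{lem:geometry}}

\paragraph{Hadamard manifolds.} Here $\rho$ is the distance from $o$, which gives (A3). Each map $\Log_x$ is $1$-Lipschitz, which gives (A2). The covariant derivative of $x\mapsto\Log_xu$ is minus the Hessian of $\frac12\mathrm{dist}(\cdot,u)^2$. By Hessian comparison, its norm is at most $z\coth z\le1+z$, where $z=\sqrt\kappa\,\mathrm{dist}(x,u)\le9\sqrt\kappa R$. This is (A1).

\paragraph{Positive definite matrices.} We use the following theorem of \citet{Bhatia}. For every unitarily invariant norm, the induced length distance on $\mathrm{PD}(n)$ is $\mathrm{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$, and
\[
\|\log X-\log Y\|\le\mathrm{dist}(X,Y).
\]
The first statement gives (A3) and $\|\ell_u\|\le9R$ over $\U$. The distance is invariant under congruence, so the second gives $\|\ell_u(A)-\ell_o(A)\|\le\mathrm{dist}(u,o)\le R$. This proves (A2).

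For (A1), let $\ell=\ell_u(A)$ have eigenvalues $\lambda_i$, so that $|\lambda_i|\le9R$. We have $\ell_u(A\cdot sv)=\log(e^{-sv/2}e^\ell e^{-sv/2})$. In an eigenbasis of $\ell$, the derivative at $s=0$ has entries
\[
-\frac{e^{\lambda_i}+e^{\lambda_j}}2\cdot\frac{\lambda_i-\lambda_j}{e^{\lambda_i}-e^{\lambda_j}}\,v_{ij}=-\big(1+\psi(\lambda_i-\lambda_j)\big)v_{ij},\qquad\psi(z)=\frac z2\coth\frac z2-1,
\]
with the continuous extension at equal eigenvalues. Note that $0\le\psi(z)\le|z|/2$. The partial fraction expansion of $\coth$ gives
\[
\psi(z)=\sum_{k\ge1}\frac{2z^2}{z^2+4\pi^2k^2}=\int_0^\infty(1-\cos\omega z)\,d\mu(\omega),\qquad d\mu(\omega)=\sum_{k\ge1}4\pi ke^{-2\pi k\omega}\,d\omega.
\]
It follows that $\psi(\lambda_i-\lambda_j)=\psi(\lambda_i)+\psi(\lambda_j)-2Y_{ij}$, where
\[
Y_{ij}=\frac12\int_0^\infty\mathrm{Re}\big[(e^{\mathrm i\omega\lambda_i}-1)(e^{-\mathrm i\omega\lambda_j}-1)\big]\,d\mu(\omega).
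\]
The matrix $Y$ is positive semidefinite, with diagonal entries $\psi(\lambda_i)\le9R/2$. Entrywise multiplication by a positive semidefinite matrix increases a unitarily invariant norm by a factor of at most its largest diagonal entry. The derivative equals $-v-\psi(\ell)v-v\psi(\ell)+2Y\circ v$, so its norm is at most $(1+4\cdot\frac92R)\|v\|$. This proves (A1).

\paragraph{Stiefel and Grassmann manifolds.} In this paragraph, matrix norms are spectral and ``small'' means smaller than a suitable absolute constant. The manifold is $\mathrm O(n)/\mathcal H$, where $\mathcal H$ is $\{I_r\}\times\mathrm O(n-r)$ or $\mathrm O(r)\times\mathrm O(n-r)$. A skew matrix $Z$ splits uniquely as $Z_1+Z_2$, with $Z_1=\hat y$ for some $y\in\E$ and $Z_2$ in the Lie algebra of $\mathcal H$. Both parts have norm at most $2\|Z\|_{\op}$.

Define $\Psi(Z)=\log(e^{Z_1}e^{Z_2})$ for small skew $Z$. The power series of $\exp$ and $\log$ and submultiplicativity of the norm show that $D\Psi(Z)$ differs from the identity by $O(\|Z\|_{\op})$, with a constant independent of $n$ and $r$. By the contraction mapping theorem, $\Psi$ is injective on a ball of absolute radius, and its image contains another such ball. Hence each orthogonal $P$ with $\|P-I\|_{\op}$ small has a unique factorization $P=e^{Z_1}e^{Z_2}$ with small $Z=Z(P)=\Psi^{-1}(\log P)$. The map $Z(\cdot)$ is smooth, and the chain rule gives
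\begin{equation}\label{eq:factor}
\|Z(P)\|_{\op}=O(\|P-I\|_{\op}),\qquad\Big\|\frac d{ds}\Big|_{s=0}Z(e^{-s\hat v}P)+\hat v\Big\|_{\op}=O(\|P-I\|_{\op}\|\hat v\|_{\op}).
\end{equation}

Suppose that $e^{\hat y}\mathcal H=e^{\hat y'}\mathcal H$ for small $y$ and $y'$. Then $e^{-\hat y'}e^{\hat y}$ is an element of $\mathcal H$ near $I$, so it is the exponential of a small element of the Lie algebra of $\mathcal H$. Uniqueness of the factorization gives $y=y'$. Thus $\Exp_x$ is injective on a ball of absolute radius. Its inverse is smooth: if $Q_u$ is a frame at $u$ and $Q^\top Q_u$ is near $I$, then
\[
\widehat{\ell_u(Q)}=Z(Q^\top Q_u)_1.
\]

Let $R$ be small, $x\in\U$ and $\rho(u)\le R$. Moving a frame radially from $o$ to $x$ and to $u$ produces two frames within $O(R)$ of each other. So $\|\ell_u(Q)\|=O(R)$ in one frame at $x$, and hence in all of them. Apply (\ref{eq:factor}) with $P=\exp\widehat{\ell_u(Q)}$. For $R\le R_0$, with $R_0$ a sufficiently small absolute constant, we obtain
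\[
\Big\|\frac d{ds}\Big|_{s=0}\ell_u(Q\cdot sv)+v\Big\|\le\frac{\|v\|}{16}.
\]
This gives (A1) with $\zeta=2$. For $u=o$, it bounds the directional derivatives of the locally Lipschitz function $\rho=\|\ell_o\|$ by $\frac{17}{16}\|v\|$, which gives (A3). Finally, $\ell_u-\ell_o$ has norm at most $R$ at $o$ and derivative at most $\|v\|/8$. Integrating along the radial geodesic, whose length is less than $8R$, gives (A2). \qed

\end{document}
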